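\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\normz}[1]{\lVert#1\rVert_0}
\newcommand{\normo}[1]{\lVert#1\rVert_1}
\newcommand{\norminf}[1]{\lVert#1\rVert_\infty}
\newcommand{\wpriv}{w^{priv}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates for Private Learning with Sparse Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

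\begin{abstract}
A model with a large embedding table has many parameters, but each training example moves only $s$ of them. How much this helps under differential privacy has remained open for non-convex empirical risk minimization (ERM). With $n$ examples, the best known high-dimensional bound on the squared gradient norm is $\widetilde O\big((\sqrt s/(n\eps))^{1/2}\big)$.

We improve this bound to $O\big(\sqrt{s\log(1/\delta)}/(n\eps)\big)$, with no dependence on the number of parameters, and prove a matching lower bound in high dimension. The rate is attained by ordinary noisy gradient descent, because a smooth function with sparse gradients also has sparse Hessians. A new algorithm attains it up to logarithmic factors while keeping the updates sparse. We also determine the optimal rate for unconstrained smooth convex losses. Finally, under pure differential privacy, we give an exponential-time algorithm that improves the excess risk from $\widetilde O\big((s/(n\eps))^{1/3}\big)$ to the optimal $\widetilde O\big((s/(n\eps))^{1/2}\big)$, without assuming convexity.
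\end{abstract}

\section{Introduction}

Language models and recommender systems are trained on personal data, and differential privacy (DP)~\cite{DMNS06} is the standard way to limit what they reveal about it. These models are wide: most of their parameters sit in embedding tables. The general guarantees for private training degrade polynomially with the number of parameters $p$~\cite{BST14}, so they say little about such models. On the other hand, one example reads only a few rows of a table, and its gradient is sparse.

We study the value of this sparsity for the following problem.

\paragraph{ERM:} For a dataset $D=(d_1,\ldots,d_n)$ and a loss $\ell$, privately minimize
\[
L(w;D)=\frac1n\sum_{i=1}^n\ell(w;d_i),\qquad w\in\RR^p .
\]
An output $\wpriv$ is judged by its excess risk $L(\wpriv;D)-\min_wL(w;D)$ or, for non-convex losses, by $\norm{\nabla L(\wpriv;D)}^2$.

Zhang, Mironov and Hejazinia~\cite{ZMH21} assume that $D$ splits into $m$ groups, each with an $s$-sparse gradient. Their main theorem bounds the squared gradient norm, and the excess risk of smooth convex losses, by quantities that are logarithmic in $p$ and decay as $m/n+1/\sqrt n$. Ghazi, Guzm\'an, Kamath, Kumar and Manurangsi~\cite{GGK24} need only sparse individual gradients, and their rates are the best that we know of (Table~\ref{tab:rates}). They leave open the optimal non-convex rate. They also conjecture that under pure DP, convex optimization admits the same rate as mean estimation.

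This leads to our question: \textbf{what is the best accuracy that DP ERM can achieve when the gradients are sparse?}

Write $\gamma=\sqrt{s\log(1/\delta)}/(n\eps)$, and for now treat the Lipschitz constant, the smoothness, and the initial gap and distance as constants. Our results are the following.

\begin{enumerate}
\item For non-convex losses, noisy gradient descent achieves $\E\norm{\nabla L}^2=O(\gamma)$. Up to logarithmic factors this is the square of the bound in~\cite{GGK24}. For unconstrained smooth convex losses, the excess risk is $O(\gamma^{2/3})$. Both bounds hold under the sparsity assumption of either earlier paper, and neither involves $p$ or $m$ (Section~\ref{sec:erm}).

\item We give an algorithm that achieves $\norm{\nabla L}^2=\widetilde O(\gamma)$ with probability one and never updates a coordinate whose gradient is zero. This bound is also free of $p$ (Section~\ref{sec:sparse}).

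\item Under pure DP, we achieve excess risk $O\big(\sqrt{s\log p/(n\eps)}\big)$ without convexity or smoothness. This confirms the conjecture of~\cite{GGK24} for the empirical risk. Up to logarithmic factors, the same bound holds for the gradient norm of smooth losses. These two algorithms take exponential time (Section~\ref{sec:pure}).

\item We prove matching lower bounds. In high dimension, the rates in the first item are optimal up to constant factors for $e^{-s}\le\delta\le\eps^2/(100s)$. Our pure DP rates are optimal up to logarithmic factors in every dimension (Section~\ref{sec:lower}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & \cite{ZMH21} & \cite{GGK24} & This paper (tight)\\ \hline
$(\eps,\delta)$-DP, non-convex, $\norm{\nabla L}^2$ & $\frac{1+sc_2}{\eps}\big(\frac mn+\frac1{\sqrt n}\big)$ & $\big(\frac{\sqrt s}{n\eps}\big)^{1/2}$ & $\frac{\sqrt s}{n\eps}$\\ \hline
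$(\eps,\delta)$-DP, smooth convex on $\RR^p$, excess risk & $\frac{1+sc_2}{\eps}\big(\frac mn+\frac1{\sqrt n}\big)$ & $\big(\frac{\sqrt s}{n\eps}\big)^{1/2}$ & $\big(\frac{\sqrt s}{n\eps}\big)^{2/3}$\\ \hline
$\eps$-DP, excess risk on a bounded set & -- & $\big(\frac{s}{n\eps}\big)^{1/3}$ & $\big(\frac{s}{n\eps}\big)^{1/2}$\\ \hline
$\eps$-DP, non-convex, $\norm{\nabla L}^2$ & -- & -- & $\frac{s}{n\eps}$\\ \hline
\end{tabular}
\caption{High-dimensional rates, without logarithmic factors. Here $c_2$ bounds $\norminf{\nabla\ell}$.}
\label{tab:rates}
\end{table}

\section{Related work}

\subsection{DP learning with sparse gradients}
The closest works are~\cite{ZMH21} and~\cite{GGK24}. The first selects gradient coordinates with the sparse vector technique. The second combines sparse mean estimation with bias reduction. Both therefore build an estimate of the gradient that is accurate in Euclidean norm. Our approach in Section~\ref{sec:erm} differs in that the noise may have arbitrarily large norm, and we bound only its effect on the loss.

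The $(\eps,\delta)$-DP convex bound of~\cite{GGK24} also covers constrained and non-smooth problems, where it is nearly optimal. Our faster convex rate is for the smooth setting without projections that~\cite{ZMH21} analyzes. Ghazi et al.~\cite{GHK23} point out that dense noise slows the training of embedding models, which motivates Section~\ref{sec:sparse}.

\subsection{DP ERM}
Without sparsity, Arora et al.~\cite{ABG23} and Tran and Cutkosky~\cite{TC22} achieve gradient norm $\widetilde O\big((\sqrt p/(n\eps))^{2/3}\big)$. Lowy, Ullman and Wright~\cite{LUW24} improve on this in low dimension, using the exponential mechanism as a warm start. Dimension-free rates are known for generalized linear models~\cite{SSTT21}, and the exponent $2/3$ arises for smooth ones~\cite{ABG22}.

The idea that isotropic noise harms the loss only through the trace of the Hessian is not ours. Ma, Marinov and Zhang~\cite{MMZ22} use it for convex losses, and Zhang et al.~\cite{ZLT24} for non-convex losses. Both assume that one matrix of small trace dominates the Hessian at every point, and under that assumption they obtain trade-offs of the same form as in Theorem~\ref{thm:main}. Such a matrix exists if each loss depends on a fixed set of $s$ coordinates, which we show is automatic for convex losses. For non-convex losses with sparse gradients it need not exist (Section~\ref{sec:hessian}). What we add in Section~\ref{sec:erm} is a pointwise bound on the Hessian that follows from sparsity alone, and an analysis that needs nothing more.

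\subsection{DP selection}
Section~\ref{sec:sparse} selects coordinates by noisy thresholding, as in private histograms over large domains~\cite{KKMN09}. It adapts the privacy budget of each step, an idea that appears in~\cite{LK18}. Section~\ref{sec:pure} applies the exponential mechanism~\cite{MT07} at many scales, where~\cite{GGK24} applies it once to a net of sparse vectors. Chaining was used for private query release in~\cite{BBNS19}, and localization for private ERM in~\cite{BST14}.

\section{Preliminaries}

Logarithms are natural unless a base is shown. We assume $0<\eps\le1$ throughout, and $0<\delta\le1/4$ until the end of Section~\ref{sec:sparse}.

\subsection{Privacy preliminaries}

Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other by replacing one point.

\begin{definition}[Differential privacy~\cite{DMNS06}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if, for all neighbors $D,D'$ and all events $E$,
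\begin{equation}\label{eq:dp}
\Pr(\cA(D)\in E)\le e^\eps\Pr(\cA(D')\in E)+\delta .
\end{equation}
The case $\delta=0$ is called $\eps$-DP, or pure DP.
\end{definition}

We use two standard facts~\cite{DR14}. The parameters of pure DP algorithms add up under adaptive composition. For datasets that differ in $k$ points, an $(\eps,\delta)$-DP algorithm satisfies~\eqref{eq:dp} with parameters $(k\eps,\delta e^{k\eps}/\eps)$ (group privacy).

We also need to compose Gaussian mechanisms whose noise levels are chosen adaptively. The next lemma is a known privacy filter (see~\cite{FZ21}), and we include its short proof.

\begin{lemma}[Adaptive Gaussian mechanism]\label{lem:gauss}
Fix $D,D'$. Suppose that $\cA$ accesses its input $X$ through a bounded number of answers $q_t(X)+N(0,\sigma_t^2I)$, where $q_t$, $\sigma_t$ and the decision to stop are determined by the earlier answers. Let $\mu_t=\norm{q_t(D)-q_t(D')}/\sigma_t$. If $\sum_t\mu_t^2\le v:=\eps^2/(4\log(1/\delta))$ for every sequence of answers, then~\eqref{eq:dp} holds for $D,D'$.
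\end{lemma}
\begin{proof}
On input $D$, the log-likelihood ratio of the answers is $\sum_t(\mu_tZ_t+\mu_t^2/2)$, where $Z_t$ is standard normal given the past. For $\theta>0$ we have $\E\exp\big(\sum_t(\theta\mu_tZ_t-\theta^2\mu_t^2/2)\big)=1$, so $\E\exp(\theta\sum_t\mu_tZ_t)\le e^{\theta^2v/2}$. Hence, with probability at least $1-\delta$, the log-likelihood ratio is at most $v/2+\sqrt{2v\log(1/\delta)}\le\eps/8+\eps/\sqrt2<\eps$.
\end{proof}

\begin{lemma}[Exponential mechanism~\cite{MT07,DR14}]\label{lem:exp}
Let $\mathcal C$ be a finite set, and let each score $q(C;D)$, $C\in\mathcal C$, change by at most $\Delta$ between neighbors. Drawing $C$ with probability proportional to $\exp(-\eps q(C;D)/(2\Delta))$ is $\eps$-DP. With probability at least $1-e^{-t}$, the score of $C$ exceeds the minimum by at most $\frac{2\Delta}{\eps}(\log|\mathcal C|+t)$.
\end{lemma}

\subsection{ERM preliminaries}

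\begin{definition}
A function $f\colon\RR^p\to\RR$ is $K$-smooth if $\norm{\nabla f(w)-\nabla f(w')}\le K\norm{w-w'}$ for all $w,w'$.
\end{definition}

This agrees with the definition in~\cite{ZMH21} up to a factor of two. For a $K$-smooth $f$ and $0\le\eta\le1/K$, we have the standard inequalities
\begin{equation}\label{eq:descent}
f(w-\eta\nabla f(w))\le f(w)-\frac\eta2\norm{\nabla f(w)}^2,\qquad
\norm{\nabla f(w)}^2\le2K\big(f(w)-\inf f\big).
\end{equation}
Unless stated otherwise, $\ell(\cdot;d)$ is $K$-smooth and $\norm{\nabla\ell(w;d)}\le G$ for all $w\in\RR^p$ and all $d$. Thus $\nabla L(w;D)$ changes by at most $2G/n$ between neighbors. We write $L(w)$ when $D$ is clear. The initial point $w_0$ and the positive parameters $G,K,s,D_L,D_w$ are public.

\section{Optimal DP ERM from sparsity}
\label{sec:erm}

Section~\ref{sec:gd} contains the main theorem. Its proof rests on a property of functions with sparse gradients, which is established in Section~\ref{sec:hessian}.

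\subsection{Noisy gradient descent with sparse gradients}
\label{sec:gd}

We assume that $D$ has a partition into groups $D_1,\ldots,D_m$ such that
\begin{equation}\label{eq:sparse}
\Big\lVert\sum_{d\in D_i}\nabla\ell(w;d)\Big\rVert_0\le s\qquad\text{for all }i\in[m]\text{ and }w\in\RR^p .
\end{equation}
With groups of equal size this is the assumption of~\cite{ZMH21}, where $s$ is called $c_1$. With $m=n$ it is the assumption of~\cite{GGK24}. The supports may vary with $w$. Our algorithms do not need to know the partition, and their privacy does not depend on~\eqref{eq:sparse}.

Algorithm~\ref{alg:gd} is the full-batch form of DP-SGD~\cite{BST14,ACG16}. It adds noise to every coordinate.

\medskip
\begin{algorithm}[H]
\KwIn{Dataset $D$, initial point $w_0$, privacy parameters $(\eps,\delta)$, bounds $G,K$, horizon $\tau>0$}
Let $T=\lceil2K\tau\rceil$, $\eta=\tau/T$ and $\sigma=4G\sqrt{T\log(1/\delta)}/(n\eps)$\;
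\For{$t=0$ \KwTo $T-1$}{
$w_{t+1}=w_t-\eta\big(\nabla L(w_t;D)+\xi_t\big)$, where $\xi_t\sim N(0,\sigma^2I_p)$\;
}
\KwOut{$\wpriv=w_t$ for a uniformly random $t\in\{0,\ldots,T-1\}$}
\caption{Noisy gradient descent}
\label{alg:gd}
\end{algorithm}

\begin{theorem}[Privacy]
Algorithm~\ref{alg:gd} is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Since $T(2G/n)^2/\sigma^2=\eps^2/(4\log(1/\delta))$, Lemma~\ref{lem:gauss} applies to every pair of neighbors.
\end{proof}

\begin{theorem}[Utility]\label{thm:main}
Assume~\eqref{eq:sparse}, and let $\gamma=\sqrt{s\log(1/\delta)}/(n\eps)$. For a choice of $\tau$ that depends only on the public parameters, Algorithm~\ref{alg:gd} has the following guarantees.
\begin{enumerate}
\item If $L(w_0)-\inf L\le D_L$, then
\[
\E\norm{\nabla L(\wpriv)}^2\le12\,G\sqrt{KD_L}\,\gamma=\frac{12\,G\sqrt{sKD_L\log(1/\delta)}}{n\eps}.
\]
\item If every $\ell(\cdot;d)$ is convex, and $L$ has a minimizer $w^*$ over $\RR^p$ with $\norm{w_0-w^*}\le D_w$, then
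\[
\E L(\wpriv)-L(w^*)\le6\min\Big\{\big(KG^2D_w^4\gamma^2\big)^{1/3},\ GD_w\sqrt\gamma\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which says that $L$ responds to a perturbation as if it had only $s$ variables.

\begin{lemma}\label{lem:structure}
Assume~\eqref{eq:sparse}, and let $Z\sim N(0,I_p)$. For all $w,h\in\RR^p$ and $u\ge0$:
\begin{enumerate}
\item[(a)] $\E L(w+uZ)\le L(w)+\frac12sKu^2$;
\item[(b)] $L(w+h)\le L(w)+\langle\nabla L(w),h\rangle+\frac12sK\norminf{h}^2$;
\item[(c)] if every $\ell(\cdot;d)$ is convex, then $\E L(w+uZ)\le L(w)+G\sqrt s\,u$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g_t=\nabla L(w_t)$. The parameters satisfy $\eta\le1/(2K)$, $\eta T=\tau$ and $s\sigma^2=16G^2\gamma^2T$.

We begin with the non-convex case. Condition on $w_t$, apply Lemma~\ref{lem:structure}(a) at the point $w_t-\eta g_t$, and then use~\eqref{eq:descent}:
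\[
\E[L(w_{t+1})\mid w_t]\le L(w_t)-\frac\eta2\norm{g_t}^2+\frac12sK\eta^2\sigma^2 .
\]
Taking expectations and summing over $t$ gives
\[
\frac1T\sum_{t<T}\E\norm{g_t}^2\le\frac{2D_L}{\eta T}+sK\eta\sigma^2=\frac{2D_L}{\tau}+16KG^2\gamma^2\tau .
\]
For $\tau=\sqrt{D_L/(8K)}/(G\gamma)$, the right side equals $8\sqrt2\,G\sqrt{KD_L}\,\gamma$. This proves the first part.

In the convex case we compare $w_t$ with a point that receives the same noise, $z_t=w^*-\eta\sum_{i<t}\xi_i$. The noise cancels in the difference: $w_{t+1}-z_{t+1}=w_t-z_t-\eta g_t$. By convexity,
\[
\norm{w_{t+1}-z_{t+1}}^2\le\norm{w_t-z_t}^2-2\eta\big(L(w_t)-L(z_t)\big)+\eta^2\norm{g_t}^2 .
\]
By~\eqref{eq:descent}, the last term is at most $\eta(L(w_t)-L(w^*))$. Summing over $t$ and rearranging,
\[
\frac1T\sum_{t<T}\big(L(w_t)-L(w^*)\big)\le\frac{D_w^2}{\tau}+\frac2T\sum_{t<T}\big(L(z_t)-L(w^*)\big).
\]
Now $z_t\sim N(w^*,u_t^2I_p)$, where $su_t^2=st\eta^2\sigma^2\le16G^2\gamma^2\tau^2$. Parts (a) and (c) of Lemma~\ref{lem:structure} yield
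\[
\E L(\wpriv)-L(w^*)\le\frac{D_w^2}{\tau}+\min\big\{16KG^2\gamma^2\tau^2,\ 8G^2\gamma\tau\big\}.
\]
The choice $\tau=\frac14\big(D_w^2/(KG^2\gamma^2)\big)^{1/3}$ bounds this by $5(KG^2D_w^4\gamma^2)^{1/3}$. The choice $\tau=D_w/(2G\sqrt\gamma)$ bounds it by $6GD_w\sqrt\gamma$. We take the better of the two.
\end{proof}

\subsection{Sparse gradients lead to sparse Hessians}
\label{sec:hessian}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The function $L$ is a convex combination of the average losses of the groups, and all three inequalities are preserved by convex combinations. So it suffices to prove them for a $K$-smooth function $f$ with $\norm{\nabla f}\le G$ and $\normz{\nabla f}\le s$ everywhere.

By Rademacher's theorem, the Lipschitz map $\nabla f$ is differentiable almost everywhere. Its Jacobian $H(w)$ has operator norm at most $K$. It coincides with the weak Hessian of $f$, so it is symmetric almost everywhere.

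Fix a point $w$ at which $H=H(w)$ exists and is symmetric, and let $S$ index the nonzero rows of $H$. By avoiding finitely many hyperplanes, choose $v$ with $(Hv)_j\ne0$ for all $j\in S$. For $j\in S$, the quantity
\[
\partial_jf(w+tv)=\partial_jf(w)+t(Hv)_j+o(t)
\]
is nonzero for all small $t>0$, whether or not $\partial_jf(w)=0$. Hence $|S|\le s$. By symmetry, $H$ vanishes outside $S\times S$. Therefore, for almost every $w$,
\begin{equation}\label{eq:hessian}
\tr H(w)\le sK\qquad\text{and}\qquad h^\top H(w)h\le sK\norminf{h}^2\quad\text{for all }h .
\end{equation}

(a) Gaussian integration by parts is valid for Lipschitz functions. For $u>0$ it gives
\[
\frac{d}{du}\E f(w+uZ)=\E\langle\nabla f(w+uZ),Z\rangle=u\,\E\tr H(w+uZ)\le usK .
\]
Integrating in $u$ proves the claim.

(b) Fix $h$. By Fubini's theorem, for almost every $w$, \eqref{eq:hessian} holds at $w+th$ for almost every $t\in[0,1]$. For such $w$, the Lipschitz function $t\mapsto\langle\nabla f(w+th),h\rangle$ has derivative at most $sK\norminf h^2$ almost everywhere. Integrating twice gives the claim for almost every $w$, and continuity extends it to all $w$.

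(c) Let $f$ be convex, let $f^*$ be its conjugate, and let $C$ be the relative interior of the domain of $f^*$. The range of $\nabla f$ contains the convex set $C$ and is contained in its closure~\cite[Theorems~23.4 and~23.5]{Roc70}. In particular, every point of $C$ is $s$-sparse. If $s+1$ coordinates were each nonzero at some point of $C$, then a generic convex combination of these points would not be $s$-sparse. So $C$ and its closure are supported on one set $S$ with $|S|\le s$, and $f$ depends only on the coordinates in $S$. It follows that $\E f(w+uZ)-f(w)\le Gu\,\E\norm{Z_S}\le G\sqrt s\,u$.
\end{proof}

\paragraph{Remark I:} Without convexity the support can move. Let $\chi$ be a smooth bump supported on $[-1,1]$ with $\chi(0)=1$, and let $f(w)=\sum_{j=2}^p\chi(w_1-3j)\cos w_j$. Here $w_1$ acts as a gate, the gradient is $2$-sparse, and $G$ and $K$ are absolute constants. For each $j\ge2$ there is a point where $\partial_j^2f=-1$. So a matrix $Q$ with $-Q\preceq\nabla^2f(w)\preceq Q$ for all $w$ has trace at least $p-1$. The effective rank of~\cite{ZLT24} is then of order $p$, while Theorem~\ref{thm:main} applies with $s=2$.

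\section{Keeping the updates sparse}
\label{sec:sparse}

Algorithm~\ref{alg:gd} rewrites all $p$ parameters in every step, which is expensive for a wide network. In this section we obtain nearly the same non-convex rate by updating only coordinates where the gradient is large.

Lemma~\ref{lem:structure}(b) says that $L$ is smooth in the $\ell_\infty$ norm, where steepest descent follows the signs of the gradient~\cite{BPL20}. Finding the coordinates larger than $\alpha$ has a privacy cost proportional to $1/\alpha^2$. If there are $A/\alpha^2$ of them, a sign step lowers the loss by an amount that is also proportional to $1/\alpha^2$. The total privacy cost is thus controlled by the total decrease of the loss, whichever thresholds are used. Algorithm~\ref{alg:sign} tries the cheap thresholds first.

\medskip
\begin{algorithm}[H]
\KwIn{Dataset $D$, initial point $w_0$, privacy parameters $(\eps,\delta)$, bounds $G,K,s,D_L$}
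Let $\Lambda=\log(2n/\delta)$, $B=\big(n\eps/(8\Lambda)\big)^2$ and $A=2G\sqrt{sKD_L/B}$\;
Let $J=\max\{0,\lfloor\log_4(B/4)\rfloor\}$ and $\alpha_k=2^{-k}G$\;
Set $w=w_0$, $k=1$ and $\mathit{cost}=0$\;
\While{$k\le J$ and $\mathit{cost}+4^k\le B$}{
$\mathit{cost}=\mathit{cost}+4^k$\;
Draw $\xi\sim N\big(0,\frac{\alpha_k^2}{4\Lambda}I_p\big)$ and clip each coordinate to $[-\alpha_k,\alpha_k]$\;
Let $y=\nabla L(w;D)+\xi$. Let $v_j=\sign(y_j)$ if $|y_j|>2\alpha_k$, and $v_j=0$ otherwise\;
\eIf{$\alpha_k^2\normz v\ge A$}{$w=w-\frac{\alpha_k\normz v}{sK}\,v$ and $k=1$\;}{$k=k+1$\;}
}
\KwOut{$\wpriv=w$}
\caption{Private sign descent with sparse updates}
\label{alg:sign}
\end{algorithm}
\medskip

Let $g=\nabla L(w;D)$. Because the noise is clipped, every iteration satisfies
\begin{equation}\label{eq:select}
v_j\ne0\ \Rightarrow\ v_jg_j>\alpha_k,\qquad\qquad|g_j|>3\alpha_k\ \Rightarrow\ v_j\ne0 .
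\end{equation}
In particular, noise has to be drawn only where $|g_j|>\alpha_k$, and there are at most $4^k$ such coordinates. The loop runs at most $B/4$ times. If gradients are given in sparse form, the algorithm never scans all $p$ coordinates.

\begin{theorem}[Privacy]
Algorithm~\ref{alg:sign} is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Fix neighbors $D,D'$, and let
\[
S(w,k)=\big\{j\colon|\partial_jL(w;D)|>\alpha_k\text{ or }|\partial_jL(w;D')|>\alpha_k\big\}.
\]
Both gradients have norm at most $G$, so $|S(w,k)|\le2\cdot4^k$. Let $\cA'$ be the variant of the algorithm that does not clip $\xi$ and sets $v_j=0$ for $j\notin S(w,k)$. The map $S$ is the same whichever of $D,D'$ is the input, so $\cA'$ sees its input only through Gaussian answers. The test on $\mathit{cost}$ ensures that
\[
\sum_t\mu_t^2\le\frac{4G^2}{n^2}\cdot\frac{4\Lambda}{G^2}\cdot B=\frac{\eps^2}{4\Lambda}\le\frac{\eps^2}{4\log(2/\delta)} .
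\]
By Lemma~\ref{lem:gauss}, $\cA'$ satisfies~\eqref{eq:dp} for $D,D'$ with parameters $(\eps,\delta/2)$.

Run Algorithm~\ref{alg:sign} and $\cA'$ on the same input, $D$ or $D'$, with the same Gaussian draws. By~\eqref{eq:select}, both set $v_j=0$ outside $S(w,k)$. So the runs agree unless a coordinate in $S(w,k)$ is clipped. These sets contain at most $2B$ coordinates in total. Given the past, each one is clipped with probability at most $2e^{-2\Lambda}$. The outputs therefore differ with probability at most $4Be^{-2\Lambda}=B\delta^2/n^2\le\delta/64$. Hence Algorithm~\ref{alg:sign} satisfies~\eqref{eq:dp} with additive term $\delta/2+(1+e^\eps)\delta/64\le\delta$.
\end{proof}

\begin{theorem}[Utility]\label{thm:sign}
Assume~\eqref{eq:sparse} and $L(w_0)-\inf L\le D_L$. With probability one, the output of Algorithm~\ref{alg:sign} satisfies
\[
\norm{\nabla L(\wpriv)}^2\le(36J+9)A=O\bigg(\frac{G\sqrt{sKD_L}\,\log(2n)\log(2n/\delta)}{n\eps}\bigg).
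\]
\end{theorem}
\begin{proof}
We first show that the test on $\mathit{cost}$ never stops the loop. Consider an update at level $k$. By~\eqref{eq:select}, $\langle g,v\rangle\ge\alpha_k\normz v$. By Lemma~\ref{lem:structure}(b), the update lowers $L$ by at least
\[
\frac{\alpha_k^2\normz v^2}{2sK}\ge\frac{A^2}{2sK\alpha_k^2}=\frac{2D_L}{B}\,4^k .
\]
The total decrease is at most $D_L$, so the sum of $4^k$ over all updates is at most $B/2$. A pass through the levels $1,\ldots,k$ costs at most $\frac43\cdot4^k$. The passes that end in an update thus cost at most $2B/3$ in total. The current pass, including a pending query at a level $k\le J$, costs at most $\frac43\cdot4^J\le B/3$. So the budget is never exceeded, and the loop ends with $k=J+1$.

Now let $g=\nabla L(\wpriv)$. No level of the last pass led to an update. By~\eqref{eq:select}, for each $1\le k\le J$, fewer than $A/\alpha_k^2$ coordinates satisfy $|g_j|>3\alpha_k$. The coordinates with $3\alpha_k<|g_j|\le6\alpha_k$ therefore contribute at most $36A$ to $\norm g^2$. Since $\norminf g\le G$, all remaining coordinates satisfy $|g_j|\le3\alpha_J$, and
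\[
\norm g^2\le36JA+3\alpha_J\normo g .
\]
Lemma~\ref{lem:structure}(b) with $h=-\frac{\normo g}{sK}\sign(g)$ gives $\normo g^2\le2sK(L(\wpriv)-\inf L)\le2sKD_L$. Also $4^J>B/16$, so $\alpha_J<4G/\sqrt B$. Hence $3\alpha_J\normo g\le6\sqrt2A\le9A$. Finally, $J\le\log_2n$.
\end{proof}

\section{Improving pure DP ERM by chaining}
\label{sec:pure}

We now turn to $\delta=0$. In place of~\eqref{eq:sparse}, we assume that for all $d,w,w'$,
\begin{equation}\label{eq:lip}
|\ell(w;d)-\ell(w';d)|\le G\sqrt s\,\norminf{w-w'} .
\end{equation}
This holds if all individual gradients are $s$-sparse with norm at most $G$, because their $\ell_1$ norms are then at most $G\sqrt s$. Unlike~\eqref{eq:sparse}, this assumption is also used for privacy. Section~\ref{sec:risk} needs no other assumption on the loss.

\subsection{Excess risk}
\label{sec:risk}

Let $\cW$ be a nonempty compact subset of the Euclidean ball with center $c$ and radius $R$. We minimize $F=L+\psi$ over $\cW$, where $\psi$ is a continuous function that does not depend on the data. Plain ERM is the case $\psi=0$.

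For $k\ge1$, give each $w\in\cW$ the label obtained by rounding every coordinate of $2^k(w-c)/R$ toward zero to an integer. A \emph{level-$k$ cell} is a nonempty class of points with the same label. The only level-$0$ cell is $\cW$. These partitions are nested, and a level-$k$ cell has $\ell_\infty$ diameter at most $2R\,2^{-k}$.

Algorithm~\ref{alg:chain} walks down this tree. Fine cells are numerous, but they are compared only within one parent, where differences of losses have small sensitivity.

\medskip
\begin{algorithm}[H]
\KwIn{Dataset $D$, set $\cW$ with $c$ and $R$, function $\psi$, bounds $G,s$, parameters $\eps$ and $\beta\in(0,1)$}
Let $\Gamma=\log((2p+1)/\beta)$, $\nu=\min\{p,n\eps\}$ and $C_0=\cW$\;
Let $k^*$ be the least nonnegative integer with $4^{k^*}\Gamma\ge2\nu$\;
Let $J=k^*$ if $p\ge n\eps$, and $J=\lceil\log_2(n\eps)\rceil$ otherwise\;
\For{$k=1$ \KwTo $J$}{
Let $\eps_k=\frac\eps5\big(\frac23\big)^{|k-k^*|}$ and $\Delta_k=8G\sqrt s\,R\,2^{-k}/n$\;
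Draw a level-$k$ cell $C_k\subseteq C_{k-1}$ with probability proportional to $\exp\big(-\frac{\eps_k}{2\Delta_k}\inf_{C_k}F\big)$\;
}
\KwOut{$\wpriv$, a minimizer of $\psi$ over the closure of $C_J$, chosen without using the data}
\caption{Chained exponential mechanism}
\label{alg:chain}
\end{algorithm}

\begin{theorem}[Privacy]\label{thm:chainpriv}
Under~\eqref{eq:lip}, Algorithm~\ref{alg:chain} is $\eps$-DP.
\end{theorem}
\begin{proof}
Condition on $C_{k-1}$ and fix $w'\in C_{k-1}$. The law of $C_k$ is unchanged if we use the score $q(C)=\inf_{w\in C}(F(w)-F(w'))$. For $w\in C_{k-1}$ we have $\norminf{w-w'}\le4R\,2^{-k}$. By~\eqref{eq:lip}, replacing one data point changes $F(w)-F(w')$, and hence $q(C)$, by at most $\Delta_k$. Step $k$ is thus $\eps_k$-DP by Lemma~\ref{lem:exp}, and $\sum_k\eps_k\le\eps$.
\end{proof}

\begin{theorem}[Utility]\label{thm:chain}
Under~\eqref{eq:lip}, with probability at least $1-\beta$,
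\[
F(\wpriv)-\min_\cW F\le R\,\zeta(\eps,\beta),\qquad\text{where}\quad\zeta(\eps,\beta)=15000\,G\sqrt s\;\frac{\sqrt{\nu\Gamma}+\Gamma}{n\eps}.
\]
In particular, if $n\eps\ge\Gamma$, the excess risk is $O\big(GR\sqrt{s\log(2p/\beta)/(n\eps)}\big)$.
\end{theorem}
\begin{proof}
Let $N_k$ be the number of candidates in step $k$. A level-$k$ label is an integer vector $z$ with $\normo z\le\norm z^2\le4^k$, so $N_k\le(2p+1)^{4^k}$. Within one parent, each coordinate of the label takes at most five values, so also $N_k\le e^{2p}$. Steps with $k>k^*$ occur only if $\nu=p$, in which case $2p\le4^{k^*}\Gamma$. Writing $k'=\min\{k,k^*\}$, we conclude that $\log N_k\le4^{k'}\Gamma$ in every step.

Apply Lemma~\ref{lem:exp} in step $k$ with $t_k=k+\log(1/\beta)$. The failure probabilities sum to less than $\beta$. Let $i=|k-k^*|$. Since $\Gamma\ge1$, we have $t_k\le k'+\Gamma+i\le4^{k'}\Gamma+i$, and therefore $\log N_k+t_k\le2(1+i)4^{k'}\Gamma$. The candidates partition $C_{k-1}$, and $2^{-k}4^{k'}=2^{k^*-i}$. So when step $k$ does not fail,
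\[
\inf_{C_k}F-\inf_{C_{k-1}}F\le\frac{2\Delta_k}{\eps_k}\cdot2(1+i)4^{k'}\Gamma=\frac{160\,G\sqrt s\,R\,2^{k^*}\Gamma}{n\eps}\,(1+i)\Big(\frac34\Big)^i .
\]
Each value of $i$ occurs at most twice, and $\sum_{i\ge0}(1+i)(3/4)^i=16$. By~\eqref{eq:lip} and the choice of the output, $F(\wpriv)\le\inf_{C_J}F+2G\sqrt s\,R\,2^{-J}$. Altogether,
\[
F(\wpriv)-\min_\cW F\le G\sqrt s\,R\,\Big(\frac{5120\cdot2^{k^*}\Gamma}{n\eps}+2\cdot2^{-J}\Big).
\]
The minimality of $k^*$ gives $2^{k^*}\Gamma\le\max\{\Gamma,\sqrt{8\nu\Gamma}\}$. Both choices of $J$ give $2^{-J}\le\sqrt{\nu\Gamma}/(n\eps)$. The bound follows.
\end{proof}

\subsection{Small excess risk leads to small gradients}

Applying~\eqref{eq:descent} directly to Theorem~\ref{thm:chain} would lose a square root. We avoid this loss by running the algorithm on shrinking balls with a distance penalty, as in Ekeland's variational principle~\cite{Eke74}.

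\begin{theorem}\label{thm:purestat}
Assume~\eqref{eq:lip} and $n\eps\ge1$, and let $T=\lceil\log_2(2+2KD_L(n\eps/G)^2)\rceil$. There is an $\eps$-DP algorithm with the following guarantee. If $L$ is $K$-smooth and $L(w_0)-\inf L\le D_L$, then with probability at least $1-\beta$,
\[
\norm{\nabla L(\wpriv)}\le2T\,\zeta\Big(\frac\eps T,\frac\beta T\Big)+\frac G{n\eps}=\widetilde O\bigg(\frac{G\sqrt{s\min\{p,n\eps\}}}{n\eps}\bigg).
\]
\end{theorem}
\begin{proof}
Let $a=2\zeta(\eps/T,\beta/T)$. For $t=0,\ldots,T-1$, obtain $w_{t+1}$ by running Algorithm~\ref{alg:chain} with parameters $(\eps/T,\beta/T)$ on the ball with center $w_t$ and radius $R_t=2^{-t}D_L/a$, using $\psi_t(w)=(t+1)a\norm{w-w_t}$. Output $w_T$. This is $\eps$-DP by Theorem~\ref{thm:chainpriv} and composition.

With probability at least $1-\beta$, all runs meet the bound of Theorem~\ref{thm:chain}. On this event we show by induction that
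\begin{equation}\label{eq:ekeland}
L(w_t)\le L(w)+ta\norm{w-w_t}+2^{-t}D_L\qquad\text{for all }w\in\RR^p .
\end{equation}
The case $t=0$ is our assumption. If~\eqref{eq:ekeland} holds for $t$, then $L(w)+\psi_t(w)>L(w_t)$ whenever $\norm{w-w_t}>R_t$. So the minimum of $L+\psi_t$ over the ball is its minimum over $\RR^p$. The error of this run is at most $aR_t/2=2^{-t-1}D_L$. Hence, for all $w$,
\[
L(w_{t+1})+\psi_t(w_{t+1})\le L(w)+\psi_t(w)+2^{-t-1}D_L .
\]
Since $\psi_t(w)-\psi_t(w_{t+1})\le(t+1)a\norm{w-w_{t+1}}$, this gives~\eqref{eq:ekeland} for $t+1$.

Let $g=\nabla L(w_T)$. If $\norm g\le Ta$, we are done. Otherwise, take $w=w_T-\frac{\norm g-Ta}{K}\cdot\frac g{\norm g}$ in~\eqref{eq:ekeland}. Smoothness then gives $(\norm g-Ta)^2\le2K\,2^{-T}D_L\le G^2/(n\eps)^2$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

One family of instances matches all of the rates above. It combines the block-diagonal datasets of~\cite{GGK24} with a Huber loss, which was used for stationarity lower bounds in~\cite{ABG23}. We apply the Huber function coordinate by coordinate within a block, so that the gradients stay sparse.

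In this section $0\le\delta\le\eps^2/(100s)$, and
\[
\lambda=\min\{s,\log(1/\delta)\},\qquad\bar\gamma=\frac{\sqrt{s\lambda}}{n\eps}.
\]
Thus $\bar\gamma=\gamma$ if $\delta\ge e^{-s}$, and $\bar\gamma=s/(n\eps)$ if $\delta=0$.

\begin{theorem}\label{thm:lower}
Let $p\ge s$, $\bar\gamma\le1$ and $w_0=0$. In each case below there is a convex loss whose individual gradients are $s$-sparse with norm at most $G$, such that every $(\eps,\delta)$-DP algorithm has the stated error on some dataset with probability at least $1/64$. The implied constants are absolute.
\begin{enumerate}
\item Let $M=\min\{G,\sqrt{KD_L}\}$ and assume $G\bar\gamma\le M$. The loss is $K$-smooth, $L(0)-\inf L\le D_L$, and
\[
\norm{\nabla L(\wpriv)}^2=\Omega\big(\min\{GM\bar\gamma,\ G^2\bar\gamma^2p/s\}\big).
\]
\item Assume $p\ge s/\bar\gamma$ and $G\bar\gamma\le KD_w$. The loss is $K$-smooth, $L$ has a minimizer $w^*$ with $\norm{w^*}\le D_w$, and
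\[
L(\wpriv)-L(w^*)=\Omega\Big(\min\big\{(KG^2D_w^4\bar\gamma^2)^{1/3},\ GD_w\sqrt{\bar\gamma}\big\}\Big).
\]
\item Let $\delta=0$ and $R>0$. The function $L$ has a minimizer $w^*$ with $\norm{w^*}\le R$, and
\[
L(\wpriv)-L(w^*)=\Omega\big(GR\sqrt{s\min\{p,n\eps\}}/(n\eps)\big).
\]
\end{enumerate}
\end{theorem}

We need an average-case form of the fingerprinting and packing bounds for mean estimation~\cite{BUV14,SU16,HT10}. It is proved in Appendix~\ref{app:mean} by the methods of those papers.

\begin{lemma}\label{lem:mean}
There are an integer $r$ with $\sqrt{s\lambda}/(6400\eps)\le r\le\sqrt{s\lambda}/\eps$ and a distribution of $x_1,\ldots,x_r\in\{\pm1\}^s$ such that every $(\eps,\delta)$-DP estimator $\hat x(x_1,\ldots,x_r)\in[-1,1]^s$ of the mean $\bar x=\frac1r\sum_ix_i$ satisfies $\E\norm{\hat x-\bar x}^2\ge s/8$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $m$ with $1\le m\le\min\{p/s,1/\bar\gamma\}$ and a curvature $\kappa>0$. Index $ms$ of the coordinates by pairs $(b,j)\in[m]\times[s]$. Let $a=G/(2\sqrt s)$. Let $\phi$ be the Huber function with $\phi(0)=0$ whose derivative $\phi'(t)$ is $\kappa t$ clipped to $[-a,a]$. A data point is either a dummy with zero loss, or a pair $(b,x)\in[m]\times[-1,1]^s$ with
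\[
\ell(w;(b,x))=\sum_{j=1}^s\big(\phi(w_{b,j})-ax_jw_{b,j}\big).
\]
This loss is convex and $\kappa$-smooth. Its gradient is $s$-sparse with norm at most $2a\sqrt s=G$.

Take $r$ from Lemma~\ref{lem:mean}, so that $n\bar\gamma/6400\le r\le n\bar\gamma$, and let $n_0=\lfloor n/m\rfloor\ge r$. Each block $b$ receives $n_0$ points. Of these, $r$ are drawn as in Lemma~\ref{lem:mean}, independently across blocks, and have mean $\bar x_b$. The other $n_0-r$ have $x=0$. Dummies fill the rest of the dataset. With $\theta=r/n_0\le\min\{1,2m\bar\gamma\}$,
\[
L(w)=\frac{n_0}n\sum_{b,j}\big(\phi(w_{b,j})-a\theta\bar x_{b,j}w_{b,j}\big).
\]
A minimizer is given by $w^*_{b,j}=a\theta\bar x_{b,j}/\kappa$, with all other coordinates zero. Hence
\begin{equation}\label{eq:instance}
\norm{w^*}\le\frac{m^{3/2}G\bar\gamma}\kappa,\qquad L(0)-L(w^*)\le\frac{m^2G^2\bar\gamma^2}{2\kappa}.
\end{equation}

Given $\wpriv$, let $\hat x_{b,j}$ be $\phi'(\wpriv_{b,j})/(a\theta)$ clipped to $[-1,1]$. Since
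\[
\partial_{b,j}L(w)=\frac{ar}n\Big(\frac{\phi'(w_{b,j})}{a\theta}-\bar x_{b,j}\Big),
\]
we have $\norm{\nabla L(\wpriv)}\ge\frac{ar}n\norm{\hat x-\bar x}$. Conditioned on the other blocks, $\hat x_b$ is an $(\eps,\delta)$-DP function of the $r$ random points of block $b$. By Lemma~\ref{lem:mean}, $\E\norm{\hat x-\bar x}^2\ge ms/8$. This squared error never exceeds $4ms$, so it is at least $ms/16$ with probability at least $1/64$. By averaging, the same holds for some fixed dataset. On this event,
\begin{equation}\label{eq:error}
\norm{\nabla L(\wpriv)}^2=\Omega(mG^2\bar\gamma^2),\qquad L(\wpriv)-L(w^*)=\Omega\Big(\frac{m^2G^2\bar\gamma^2}\kappa\Big).
\end{equation}
The second bound follows from the first by~\eqref{eq:descent}, because $L$ is $(\kappa/m)$-smooth.

It remains to choose the parameters:
\begin{enumerate}
\item $\kappa=K$ and $m=\lfloor\min\{p/s,\,M/(G\bar\gamma)\}\rfloor$;
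\item $\kappa=\min\{K,\,G/(D_w\sqrt{\bar\gamma})\}$ and $m=\lfloor(\kappa D_w/(G\bar\gamma))^{2/3}\rfloor$;
\item $m=\lfloor\min\{p/s,\,1/\bar\gamma\}\rfloor$ and $\kappa=m^{3/2}G\bar\gamma/R$.
\end{enumerate}
In each case the hypotheses give $1\le m\le\min\{p/s,1/\bar\gamma\}$. The required bound on the gap or on $\norm{w^*}$ follows from~\eqref{eq:instance}, and the error bound follows from~\eqref{eq:error}.
\end{proof}

\paragraph{Remark II:} Let $p\ge n\eps\sqrt s$ and $e^{-s}\le\delta\le\eps^2/(100s)$. Then the second part of Theorem~\ref{thm:main} is optimal up to a constant in all of its parameters, and so is the first part when $KD_L=O(G^2)$. The conditions on $\bar\gamma$ exclude only cases in which returning $w_0$ already meets these bounds up to a constant. For smaller $\delta$, the gap is at most a factor $O(\sqrt{\log(1/\delta)})$. Under pure DP with $n\eps\ge s$, Theorem~\ref{thm:chain} is optimal up to logarithmic factors for every $p\ge s$, and so is Theorem~\ref{thm:purestat} when $KD_L\ge G^2$.

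\paragraph{Remark III:} We do not determine the $(\eps,\delta)$-DP stationarity rate when $KD_L\gg G^2$, or when $p\ll n\eps\sqrt s$. The latter range includes the dense case $s=p$, which is open to our knowledge. We also do not give polynomial-time algorithms for the rates of Section~\ref{sec:pure}.

\appendix
\section{Proof of Lemma~\ref{lem:mean}}
\label{app:mean}

The assumption on $\delta$ gives $\log(1/\delta)\ge4$, so $1\le\lambda\le s$. Set
\[
k=\max\Big\{1,\Big\lfloor\frac\lambda{16\eps}\Big\rfloor\Big\},\qquad q=\max\Big\{1,\Big\lfloor\frac{\sqrt{s/\lambda}}{100}\Big\rfloor\Big\},\qquad r=kq .
\]
Then $\lambda/(32\eps)\le k\le\lambda/\eps$ and $\sqrt{s/\lambda}/200\le q\le\sqrt{s/\lambda}$, so $r$ lies in the stated range.

Draw $\mu$ uniformly from $[-1,1]^s$. Given $\mu$, draw independent vectors $y_1,\ldots,y_q\in\{\pm1\}^s$, each with independent coordinates and mean $\mu$. The dataset consists of $k$ copies of each $y_i$. By group privacy, $\hat x$ is $(\eps',\delta')$-DP as a function of $(y_1,\ldots,y_q)$, where
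\[
\eps'=k\eps\le\max\Big\{1,\frac\lambda{16}\Big\}\le\min\Big\{\lambda,\frac12\log\frac1\delta\Big\},\qquad\delta'=\frac{\delta e^{\eps'}}\eps\le\frac{\sqrt\delta}\eps\le\frac1{10\sqrt s}.
\]
We distinguish three cases, with the convention $\sign(0)=1$.

\paragraph{Case $s\ge10^4\lambda$:} We use the correlation statistic $Z_i=\langle\hat x,y_i-\mu\rangle$, as in~\cite{DSS15}. Define $Z_i'$ in the same way, but compute $\hat x$ with $y_i$ replaced by a fresh copy. Given $\mu$ and this estimate, Hoeffding's inequality gives $\Pr(Z_i'>t)\le e^{-t^2/(2s)}$ for $t\ge0$. By privacy, $\Pr(Z_i>t)\le e^{\lambda-t^2/(2s)}+\delta'$. Since $Z_i\le2s$,
\[
\E Z_i\le\int_0^\infty\min\big\{1,e^{\lambda-t^2/(2s)}\big\}\,dt+2s\delta'\le\sqrt{2s\lambda}+\sqrt{\pi s/2}+\frac{\sqrt s}5\le3\sqrt{s\lambda}.
\]
Under the uniform prior, $\E[\mu\mid y_1,\ldots,y_q]=\frac q{q+2}\bar x$. The estimate is independent of $\mu$ given the data, so $\sum_i\E Z_i=\frac{2q}{q+2}\E\langle\hat x,\bar x\rangle$. In this case $q\le\sqrt{s/\lambda}/100$, and thus
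\[
2\E\langle\hat x,\bar x\rangle\le3(q+2)\sqrt{s\lambda}\le9q\sqrt{s\lambda}\le0.09s .
\]
Also $\E\norm{\bar x}^2\ge\E\norm\mu^2=s/3$. Therefore $\E\norm{\hat x-\bar x}^2\ge s/3-0.09s\ge s/8$.

\paragraph{Case $16\le s<10^4\lambda$:} Here $q=1$, the mean $\bar x=y_1$ is uniform on $\{\pm1\}^s$, and $\eps'\le s/16$. If $\norm{\hat x-y_1}^2\le s/4$, then $\sign(\hat x)$ and $y_1$ differ in at most $s/4$ coordinates. For an estimate computed from a fixed input, this has probability at most $e^{-s/8}$ by Hoeffding's inequality. By privacy, for the true estimate it has probability at most $e^{\eps'-s/8}+\delta'\le e^{-1}+0.1<1/2$. So the expected squared error is at least $s/8$.

\paragraph{Case $s<16$:} Again $q=1$ and $\bar x=y_1$ is uniform, and now $\eps'\le1$. Let $\pi_j$ be the probability that $\sign(\hat x_j)\ne y_{1,j}$. Compare each input with the one whose $j$th coordinate is flipped, and average over $y_1$. Privacy gives $1-\pi_j\le e\pi_j+\delta'$, so $\pi_j\ge0.9/(1+e)\ge1/8$. Each wrong sign contributes at least $1$ to the squared error, whose expectation is therefore at least $s/8$. \qed

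\end{document}
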